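# SHARP LAST-ITERATE RATES FOR OVER-RELAXED ALTERNATING AND CYCLIC RESOLVENT ALGORITHMS WITH ANGLE-BOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a finite composition of resolvents, each relaxed by a factor in $(0,2)$, of angle-bounded maximal monotone operators in a Hilbert space. Subdifferentials are the main example. We prove that $\|T^{n+1}x-T^nx\|=o(1/n)$ if $T$ has a fixed point, and that every operator has residual $o(n^{-1/2})$ at $T^nx$ if there is a common zero. For projections onto $m\ge2$ intersecting closed convex sets, the worst-case infeasibility after $n$ cycles has the exact order $\min\{1,m/\sqrt n\}$. We also obtain last-iterate rates for bounded sequences generated by the viscosity alternating resolvent algorithm with errors, when its step sizes and relaxation factors are periodic. Without angle-boundedness, the worst-case order for two unrelaxed resolvents is $n^{-1/4}$.

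**Keywords.** Alternating resolvent algorithm; Angle-bounded operator; Cyclic projections; Last iterate; Over-relaxation; Viscosity.

**2020 MSC.** 47H05, 47J25, 65K05.

## 1. INTRODUCTION

A point in the intersection of finitely many closed convex sets is usually sought by treating one set at a time. In a real Hilbert space $H$, this task is a special case of finding

$$x\in S:=A_1^{-1}(0)\cap\dots\cap A_m^{-1}(0),\tag{1.1}$$

where $A_1,\dots,A_m$ are maximal monotone. With $J_t^A=(I+tA)^{-1}$, the cyclic resolvent algorithm iterates

$$T=T_m\cdots T_1,\qquad T_i=(1-\omega_i)I+\omega_iJ_{t_i}^{A_i},\qquad t_i>0,\quad \omega_i\in(0,2).\tag{1.2}$$

For $m=2$ it is the alternating resolvent algorithm (ARA). We measure the infeasibility of a point by

$$\operatorname{res}(x)=\max_i\|x-T_ix\|.$$

For unrelaxed projections, this is the largest distance from $x$ to one of the sets.

In 2012, Boikanyo and Moroşanu [5] proved strong convergence of an anchored ARA. In 2024, Yao and Wang [16] replaced the anchor by a contraction $f$ and admitted over-relaxation:

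$$\begin{aligned}x_{2n+1}&=\alpha_nf(x_{2n})+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,&&n\ge0,\\ x_{2n}&=\lambda_nf(x_{2n-1})+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}x_{2n-1}+e_n',&&n\ge1.\end{aligned}\tag{1.3}$$

Here $\gamma_n,\sigma_n\in(0,2)$ and $\alpha_n+\delta_n+\gamma_n=\lambda_n+\rho_n+\sigma_n=1$. Their strong convergence theorem allows fourteen error criteria, but it does not say how infeasible the iterate is when the computation stops. Dinis and Pinto [10] had obtained rates of metastability and quasi-rates of asymptotic regularity for a related scheme. The viscosity rates of Sabach and Shtern [14] use particular weights and no errors.

The question is already nontrivial for (1.2). If $S\ne\emptyset$, the theory of averaged mappings gives

$$\|T^{n+1}x-T^nx\|=o(n^{-1/2}),\qquad \operatorname{res}(T^nx)=o(n^{-1/4}).\tag{1.4}$$

Better exponents are known for two proximal mappings and for subspaces.

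In 2016, Davis and Yin [9] proved a forward–backward estimate that yields $\|T^{n+1}x-T^nx\|=o(1/n)$ for two proximal mappings; see also Bauschke and Tung [3, Theorem 3.1]. That iteration is a descent method. For three or more sets, the limit cycles have no variational characterization [2].

For subspaces, $T$ is a Ritt operator; see Badea and Seifert [1]. In 2023, Reich and Zalas [13] obtained $\operatorname{res}(T^nx)=o(n^{-1/2})$ in this case. In the same year, Swartworth et al. [15] bounded the mean squared distance to the subspaces by $O(m^2/n)$, whereas the lower bound of Evron et al. [11] has order $m/n$.

These subspace arguments depend on linearity. For $m\ge3$ general convex sets we know of no improvement on (1.4); compare the discussion in [13]. The last-iterate results of Cai and Diakonikolas [8] concern smooth or Lipschitz functions with small steps.

In this paper, we double both exponents in (1.4) for angle-bounded operators, a class that contains all subdifferentials. The number of operators, the steps and the relaxation factors in (1.2) are arbitrary. For projections our bound is sharp in both $m$ and $n$, and the example closes the gap between [11] and [15]. We then allow errors and obtain a rate for bounded sequences generated by (1.3). There the steps and relaxation factors must be periodic, while the viscosity weights and errors may be irregular. All rates concern residuals, not the distance to the limit.

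Our main estimate is modelled on the regularizing effect of gradient flows due to Brezis [6]. To our knowledge, such an effect for semigroups with angle-bounded generators goes back to Baillon. Neither result is used below. In place of a descent function we use a dyadic coarsening of Riemann sums, an idea familiar from Young integration [17].

## 2. PRELIMINARIES

Following Brezis and Browder [7], a monotone operator $A$ is called *$\tau$-angle-bounded* if

$$\langle a-b,y-z\rangle\le\tau\langle a-c,x-z\rangle\qquad\text{whenever }a\in Ax,\ b\in Ay,\ c\in Az.\tag{2.1}$$

We always take $\tau\ge1$. For $\tau=1$, (2.1) reads $\langle a,x-y\rangle+\langle b,y-z\rangle+\langle c,z-x\rangle\ge0$. Hence subdifferentials, including normal cone operators, are $1$-angle-bounded. A linear monotone operator satisfying

$$|\langle Au,v\rangle|\le c\,\langle Au,u\rangle^{1/2}\langle Av,v\rangle^{1/2}\tag{2.2}$$

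is also angle-bounded, since $\langle Au,v-u\rangle\le\frac{c^2}{4}\langle Av,v\rangle$.

Let $T$ be given by (1.2), and put

$$G=I-T,\qquad \nu_i=\frac{\omega_i}{2-\omega_i},\qquad\Lambda=\sum_{i=1}^m\nu_i .$$

Note that $1/\omega_i=\frac12+\frac1{2\nu_i}$. On $H^m$ we use the usual inner product, the weighted norm $|a|=(\sum_i\|a^i\|^2/\nu_i)^{1/2}$, and the bilinear form

$$\Omega(a,b)=\sum_i\Big(\frac1{\omega_i}-1\Big)\langle a^i,b^i\rangle-\sum_{i<j}\langle a^i,b^j\rangle .$$

The Cauchy–Schwarz inequality gives

$$\sum_i\|a^i\|\le\sqrt\Lambda\,|a|,\qquad|\Omega(a,b)|\le(\Lambda+\tfrac12)\,|a|\,|b|.\tag{2.3}$$

For $x\in H$, let $x^0=x$ and $x^i=T_ix^{i-1}$. Define $p(x),g(x)\in H^m$ by

$$p^i(x)=J_{t_i}^{A_i}x^{i-1},\qquad g^i(x)=x^{i-1}-x^i.$$

Then

$$g^i(x)\in\omega_it_iA_ip^i(x),\qquad Gx=\sum_ig^i(x),\qquad p^i(x)=x-\sum_{j<i}g^j(x)-\frac{g^i(x)}{\omega_i}.\tag{2.4}$$

By monotonicity,

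$$D(x,y):=\langle g(x)-g(y),p(x)-p(y)\rangle\ge0.$$

The first lemma does not require angle-boundedness.

**Lemma 2.1.** *For all $x,y\in H$,*

$$\|x-y\|^2-\|Tx-Ty\|^2=2D(x,y)+|g(x)-g(y)|^2,\tag{2.5}$$

$$|g(x)-g(y)|^2\le2\|x-y\|\,\|Gx-Gy\|,\qquad \operatorname{res}(x)\le2\sqrt\Lambda\,|g(x)|.\tag{2.6}$$

*Moreover, $g(z)=0$ for $z\in S$.*

*Proof.* Put $a=g(x)-g(y)$. By (2.4),

$$\begin{aligned}D(x,y)&=\langle Gx-Gy,x-y\rangle-\sum_{j<i}\langle a^i,a^j\rangle-\sum_i\frac{\|a^i\|^2}{\omega_i}\\&=\langle Gx-Gy,x-y\rangle-\tfrac12\|Gx-Gy\|^2-\tfrac12|a|^2.\end{aligned}$$

This gives (2.5) and the first part of (2.6). Since $T_i$ is nonexpansive,

$$\|x-T_ix\|\le\|g^i(x)\|+2\|x-x^{i-1}\|\le2\sum_j\|g^j(x)\|,$$

and (2.3) gives the second part. A point of $S$ is fixed by every $T_i$, which proves the last claim. $\square$

**Lemma 2.2.** *Let $A_1,\dots,A_m$ be $\tau$-angle-bounded. Fix $y\in H$ and put*

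$$w(x,x')=\langle g(x')-g(y),p(x)-p(x')\rangle.$$

*Then, for all $x,x',x''\in H$:*

- (i) $w(x,x')\le\tau D(x,y)$;
- (ii) $w(x,x')+w(x',x'')\le w(x,x'')+\tau D(x,x'')$;
- (iii) *if $x'=Tx+e$, then*
$$w(x,x')=\langle Gx'-Gy,Gx'-e\rangle+\Omega\big(g(x')-g(y),\,g(x')-g(x)\big).$$

*Proof.* Multiplying (2.1) for $A_i$ by $\omega_it_i$ and summing over $i$ gives

$$\langle g(u_1)-g(u_2),p(u_2)-p(u_3)\rangle\le\tau D(u_1,u_3).$$

The choices $(u_1,u_2,u_3)=(y,x',x)$ and $(x'',x',x)$ yield (i) and (ii).

For (iii), let $b=g(x')-g(x)$. Then $x-x'=Gx'-e-\sum_jb^j$, so (2.4) gives

$$p^i(x)-p^i(x')=Gx'-e+\Big(\frac1{\omega_i}-1\Big)b^i-\sum_{j>i}b^j.$$

Take the inner product with $g^i(x')-g^i(y)$ and sum over $i$. $\square$

The last lemma serves the lower bounds. Complex spaces are regarded as real ones, with the real part of the inner product.

**Lemma 2.3.** *Let $1\le k\le n$, $0<r\le1$ and $0\le\vartheta\le r^{2n}k/(4n)$. In $X=\mathbb C^k$, let $u=k^{-1/2}(1,\dots,1)$, let $P_u$ be the projection onto $\mathbb Cu$, and put*

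$$Z=r\operatorname{diag}(\mathrm e^{2\pi\mathrm ij/n})_{j=0}^{k-1},\qquad Q=I-\vartheta P_u.$$

*Then $\|P_u(ZQ)^nu\|\ge r^n/2$.*

*Proof.* Convexity in the component along $u$ gives $\|Qa-v\|^2\le\|a-v\|^2+\vartheta\|P_uv\|^2$. Apply this with $a=(ZQ)^lu$ and $v=Z^lu$ for $l=0,\dots,n-1$. Since $\|Z\|\le1$, we obtain

$$\|(ZQ)^nu-Z^nu\|^2\le\vartheta\sum_{l=0}^{n-1}\Big|\frac1k\sum_{j=0}^{k-1}\mathrm e^{2\pi\mathrm ijl/n}\Big|^2=\frac{\vartheta n}{k}\le\frac{r^{2n}}4.$$

The claim follows because $Z^nu=r^nu$. $\square$

## 3. MAIN RESULTS

Unless stated otherwise, $A_1,\dots,A_m$ are maximal monotone and $\tau$-angle-bounded, $T$ is given by (1.2), and

$$\kappa=\tau+\Lambda.$$

For $m$ unrelaxed proximal mappings, $\kappa=m+1$. We treat the exact iteration first. No common zero is assumed in the following theorem.

**Theorem 3.1.** *For all $x,y\in H$ and $n\ge1$,*

$$\|T^{n+1}x-T^nx\|\le82\,\kappa\Big(\frac{\|x-y\|}{n}+\|y-Ty\|\Big).\tag{3.1}$$

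*If $T$ has a fixed point, then $n\|T^{n+1}x-T^nx\|\to0$.*

*Proof.* Put $x_k=T^kx$, $r_k=\|Gx_k\|$, $\varepsilon=\|Gy\|$ and $R=\|x-y\|+n\varepsilon$. The sequence $\{r_k\}$ is nonincreasing, and $r_0\le2R$. We may assume $r_n\ge2\varepsilon$, since (3.1) is clear otherwise. Set

$$a_k=g(x_k)-g(y),\qquad\theta_l^2=\sum_{k=l}^n\big(2D(x_k,y)+|a_k|^2\big).$$

*Step 1.* We show that $\theta_l\le R$ and that, for $h\ge1$,

$$\sum_{k\ge l}\big(2D(x_k,x_{k+h})+|a_{k+h}-a_k|^2\big)\le h^2r_l^2.\tag{3.2}$$

By (2.5), the sum in (3.2) telescopes and is at most $\|x_{l+h}-x_l\|^2\le h^2r_l^2$.

Next let $d_k=\|x-y\|+k\varepsilon$. By induction, $\|x_k-y\|\le\|Tx_{k-1}-Ty\|+\varepsilon\le d_k$. Hence

$$\|x_k-y\|^2-\|Tx_{k-1}-Ty\|^2\le\varepsilon(d_k+d_{k-1})=d_k^2-d_{k-1}^2.$$

Summing (2.5) over the pairs $(x_k,y)$, $0\le k\le n$, now gives $\theta_0^2\le d_n^2=R^2$.

*Step 2.* We show that, if $M\le N$ are powers of two and $l+2N\le n$, then

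$$Nr_{l+2N}^2\le\frac{\tau\theta_l^2}{M}+2\tau(M-1)r_l^2+(2\Lambda+1)\theta_lr_l.\tag{3.3}$$

For $l\le k<l+M$, put $W(k)=\sum_{j=k}^{k+N-1}w(x_j,x_{j+1})$. For the indices $j$ in this sum,

$$\langle Gx_{j+1}-Gy,Gx_{j+1}\rangle\ge r_{j+1}(r_{j+1}-\varepsilon)\ge\tfrac12r_{l+2N}^2.$$

Lemma 2.2(iii), (2.3) and (3.2) with $h=1$ therefore yield

$$\begin{aligned}W(k)&\ge\tfrac N2r_{l+2N}^2-(\Lambda+\tfrac12)\sum_{j=k}^{k+N-1}|a_{j+1}|\,|a_{j+1}-a_j|\\&\ge\tfrac N2r_{l+2N}^2-(\Lambda+\tfrac12)\theta_lr_l.\end{aligned}\tag{3.4}$$

For an upper bound, use Lemma 2.2(ii) to merge the $N$ unit steps into steps of length $2$, then $4$, and so on up to $M$. Estimating the remaining terms by Lemma 2.2(i) gives

$$W(k)\le\tau\sum_{s=0}^{N/M-1}D(x_{k+sM},y)+\tau\sum_{h=2,4,8,\dots,M}\ \sum_{s=0}^{N/h-1}D(x_{k+sh},x_{k+sh+h}).$$

As $k$ runs through its $M$ values, each term $D(x_j,y)$ occurs at most once, and each term $D(x_j,x_{j+h})$ occurs at most $M/h$ times. Thus, by (3.2),

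$$\frac1M\sum_{k=l}^{l+M-1}W(k)\le\frac{\tau\theta_l^2}{2M}+\tau\sum_{h=2,4,8,\dots,M}\frac{hr_l^2}{2}=\frac{\tau\theta_l^2}{2M}+\tau(M-1)r_l^2.$$

Together with (3.4), this proves (3.3).

*Step 3.* We prove (3.1).

Choose the largest power of two $M\le N$ with $(M-1)r_l\le\theta_l$; the value $M=1$ always qualifies. Either $M=N$ or $\theta_l<2Mr_l$. In both cases $\theta_l^2/M\le\theta_l^2/N+2\theta_lr_l$, and (3.3) gives

$$Nr_{l+2N}^2\le\kappa\theta_l^2/N+5\kappa\theta_lr_l.$$

Take $l=2N=2^j$ and write $s_j=2^jr_{2^j}$. For $j\ge1$ with $2^{j+1}\le n$, we obtain

$$s_{j+1}^2\le16\kappa\theta_{2^j}^2+40\kappa\theta_{2^j}s_j.\tag{3.5}$$

Since $s_0,s_1\le4R$ and $\theta_{2^j}\le R$, induction gives $s_j\le41\kappa R$ whenever $2^j\le n$. If $2^j\le n<2^{j+1}$, then $nr_n\le2s_j\le82\kappa R$. This is (3.1).

*Step 4.* We prove the last assertion.

Let $y$ be a fixed point of $T$. Then $\varepsilon=0$, the sequence $\{s_j\}$ is bounded, and (2.5) gives, for every $n$,

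$$\theta_l^2\le\|x_l-y\|^2-\lim_{k\to\infty}\|x_k-y\|^2.$$

The right side tends to zero as $l\to\infty$. Hence $s_j\to0$ by (3.5), and $nr_n\to0$. $\square$

**Corollary 3.2.** *If $S\ne\emptyset$, then for all $x\in H$ and $n\ge1$,*

$$\operatorname{res}(T^nx)\le\frac{26\,\kappa\operatorname{dist}(x,S)}{\sqrt n},$$

*and $\operatorname{res}(T^nx)=o(n^{-1/2})$.*

*Proof.* Let $z=P_Sx$. By (2.6),

$$\operatorname{res}(T^nx)^2\le8\Lambda\|x-z\|\,\|T^{n+1}x-T^nx\|.\tag{3.6}$$

Now apply Theorem 3.1 with $y=z$. $\square$

We turn to errors. The freedom to choose $y$ in (3.1) lets us compare an inexact orbit with exact orbits on successively shorter time intervals, as in Campanato's method in regularity theory.

**Theorem 3.3.** *Let $z\in S$ and $N\ge1$. Suppose that $\|x_{k+1}-Tx_k\|\le\eta$ for $0\le k<N$. Then*

$$\operatorname{res}(x_N)\le C\kappa^{3/2}\Big(\frac{\|x_0-z\|}{\sqrt N}+\eta\sqrt N\Big),$$

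*where $C$ is an absolute constant.*

*Proof.* Denote the expression in parentheses by $E$. Put $C_0=82\kappa$ and $K=\lceil4C_0\rceil\le5C_0$. Let $L_0=N$ and $L_{j+1}=\lfloor L_j/K\rfloor$, and let $J$ be the first index with $L_J=0$. For $j<J$ define

$$u_j=T^{L_j-L_{j+1}}x_{N-L_j},\qquad y_j=T^{L_{j+1}}u_j=T^{L_j}x_{N-L_j}.$$

Set $u_J=y_J=x_N$ and $b_j=\|Gu_j\|$. Since $T$ is nonexpansive, $\|Gy_j\|\le b_j$, and

$$\|y_j-y_{j+1}\|\le\|u_j-x_{N-L_{j+1}}\|\le L_j\eta\qquad(j<J).\tag{3.7}$$

Theorem 3.1 with $y=z$ gives $b_0\le2C_0\|x_0-z\|/N$.

If $j+1<J$, then $L_j\le2KL_{j+1}$ and $L_{j+1}-L_{j+2}\ge L_{j+1}/2$. Theorem 3.1 with $x=x_{N-L_{j+1}}$ and $y=u_j$ gives

$$b_{j+1}\le C_0(4K\eta+b_j).$$

This also holds for $j+1=J$, by (3.7), because then $L_j<K$ and $G$ is $2$-Lipschitz. By induction,

$$b_j+8K\eta\le C_0^j(b_0+8K\eta).$$

We have $L_j\le NK^{-j}$ and $C_0/K\le1/4$. Thus (2.6) and (3.7) yield

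$$|g(y_j)-g(y_{j+1})|^2\le2L_j\eta(b_j+b_{j+1})\le4^{1-j}C_0N\eta(b_0+8K\eta)\le160\cdot4^{-j}C_0^2E^2.$$

Also $|g(y_0)|^2\le2\|x_0-z\|b_0\le4C_0E^2$. Taking square roots and summing gives $|g(x_N)|\le26C_0E$. The second inequality in (2.6) finishes the proof. $\square$

We can now give a rate for the viscosity algorithm.

**Theorem 3.4.** *Let $A$ and $B$ be $\tau$-angle-bounded maximal monotone operators with a common zero $z$. Let $\{x_k\}$ be generated by (1.3) with $\alpha_n,\lambda_n\in[0,1)$. Assume that*

- (i) *the sequences $\beta_n,\mu_n>0$ and $\gamma_n,\sigma_n\in(0,2)$ have a common period $P$;*
- (ii) *$\{x_k\}$ is bounded.*

*Put $\eta_n=\sup_{j\ge n}(\alpha_j+\lambda_j+\|e_j\|+\|e_j'\|)$. Then, for all $k\ge4$,*

$$\|x_k-J^A_{\beta_1}x_k\|+\|x_k-J^B_{\mu_1}x_k\|\le C\Big(\frac1k+\eta_{\lfloor k/4\rfloor}\Big)^{1/2}.$$

*The constant depends only on $\tau$, $P$, the relaxation factors, and a bound $M\ge1$ for all $\|x_l-z\|$ and $\|f(x_l)-x_l\|$.*

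*Proof.* Put $m=2P$ and $\eta=\eta_{\lfloor k/4\rfloor}$. The left side is at most $2M$, so we may assume $k\ge2m$ and $\eta<1$. The first line of (1.3) can be written as

$$x_{2n+1}=\big((1-\gamma_n)I+\gamma_nJ^A_{\beta_n}\big)x_{2n}+\alpha_n\big(f(x_{2n})-x_{2n}\big)+e_n,$$

and the second line has the same form. For $l\ge k/2$, the step from $x_l$ to $x_{l+1}$ is therefore a relaxed resolvent step with an error of norm at most $M\eta$.

Let $T$ be the composition of the $m$ relaxed resolvents used between $x_{k-m}$ and $x_k$. Let

$$N=\min\{\lfloor k/(2m)\rfloor,\lfloor1/\eta\rfloor\},$$

where the second entry is omitted if $\eta=0$. By periodicity and nonexpansiveness, $x_{k-mN},x_{k-m(N-1)},\dots,x_k$ is an orbit of $T$ with errors at most $mM\eta$. Moreover,

$$1/N\le4m/k+2\eta,\qquad\eta\sqrt N\le\sqrt\eta.$$

Both resolvents in the assertion occur in $T$, so Theorem 3.3 gives the result. $\square$

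Assumption (ii) holds, in particular, under the hypotheses of [16, Theorem 3.2]. If the viscosity weights and errors are $O(n^{-a})$ with $0<a\le1$, then Theorem 3.4 gives the rate $O(k^{-a/2})$ at every iterate, however they oscillate.

The next result admits square-summable errors, under which the orbit may be unbounded. It is a nonlinear counterpart of the discrete maximal regularity of Ritt operators in Hilbert spaces [4].

**Theorem 3.5.** *Let $z$ be a fixed point of $T$, and let $x_{k+1}=Tx_k+e_k$ for $k\ge0$. Then*

$$\sum_{k\ge0}\|x_k-Tx_k\|^2\le(42\kappa)^2\Big(\|x_0-z\|^2+\sum_{k\ge0}\|e_k\|^2\Big).$$

*Proof.* By truncation, we may assume that $e_k=0$ for large $k$. Extend the recursion to $\mathbb Z$ by setting $x_k=z$ for $k<0$, $e_{-1}=x_0-z$, and $e_k=0$ for $k<-1$. Put

$$a_k=g(x_k)-g(z),\qquad d_k=x_{k+1}-x_k=e_k-Gx_k.$$

By (2.5), the sequences $|a_k|^2$ and $D(x_k,z)$ are summable. Hence the $\ell^2$-norms $\Gamma$ of $(Gx_k)$ and $\eta$ of $(e_k)$ are finite. We must show that $\Gamma\le42\kappa\eta$.

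Below, $h$ runs through $1,2,4,\dots$, hats denote Fourier transforms, and integrals are taken over $[-\pi,\pi]$ with respect to $d\xi/2\pi$. Let

$$t=|1-\mathrm e^{\mathrm i\xi}|,\qquad\Theta=\sum_hh^{-1}|1-\mathrm e^{\mathrm ih\xi}|^2.$$

Then $t/2\le\Theta\le8t$. The lower bound comes from the term with $\pi/2<h|\xi|\le\pi$, and the upper bound from $|1-\mathrm e^{\mathrm ih\xi}|\le\min\{2,ht\}$.

Using (2.5), the relation $Tx_k=x_{k+1}-e_k$, and Parseval's identity, we find

$$\begin{aligned}\Sigma&:=\sum_h\frac1h\sum_k\big(2D(x_k,x_{k+h})+|a_{k+h}-a_k|^2\big)\\&\le\sum_h\frac2h\sum_k\langle x_{k+h+1}-x_{k+1},e_{k+h}-e_k\rangle\\&\le2\int\frac\Theta t\,\|\hat d\|\,\|\hat e\|\le16(\Gamma+\eta)\eta .\end{aligned}$$

Apply Lemma 2.2 with $y=z$. The series $W_h=\sum_kw(x_k,x_{k+h})$ converge absolutely, since $p$ is Lipschitz and $(a_k),(d_k)\in\ell^2$. Part (i) bounds $W_h$ from above independently of $h$, and part (ii) gives

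$$\frac{W_h}h\le\frac{W_{2h}}{2h}+\frac\tau{2h}\sum_kD(x_k,x_{k+2h}).$$

Consequently $W_1\le\tau\Sigma/2$. By (2.3) and Parseval's identity,

$$\Big|\sum_k\Omega(a_{k+1},a_{k+1}-a_k)\Big|\le\kappa\int t\,|\hat a|^2\le2\kappa\int\Theta\,|\hat a|^2\le2\kappa\Sigma.$$

Summing Lemma 2.2(iii) over $k$ now yields

$$\Gamma^2\le\Gamma\eta+\tfrac52\kappa\Sigma\le\Gamma\eta+40\kappa(\Gamma+\eta)\eta.$$

Since $\kappa\ge1$, this implies $\Gamma\le42\kappa\eta$. $\square$

We next determine the exact order for cyclic projections.

**Theorem 3.6.** *For $m\ge2$ and $n\ge1$, let $\mathcal E(m,n)$ be the supremum of*

$$\max_i\operatorname{dist}\big((P_{C_m}\cdots P_{C_1})^nx,\,C_i\big)$$

*over all Hilbert spaces, all closed convex sets $C_1,\dots,C_m$ with nonempty intersection, and all $x$ within distance $1$ of that intersection. There are absolute constants $c,C>0$ such that*

$$c\min\Big\{1,\frac m{\sqrt n}\Big\}\le\mathcal E(m,n)\le C\min\Big\{1,\frac m{\sqrt n}\Big\}.$$

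*The lower bound already holds for subspaces of Euclidean spaces.*

*Proof.* The upper bound follows from Corollary 3.2 and the trivial bound $\mathcal E(m,n)\le1$.

For the lower bound, let $k=\min\{\lfloor(m-2)/3\rfloor,\lfloor\sqrt n\rfloor\}$. We may use fewer than $m$ sets, since the last one can be repeated.

If $k<4$, then $\min\{1,m/\sqrt n\}\le14/\sqrt n$. Take two lines at an angle $b$ with $\sin^2b=1/(n+1)$, and start from a unit vector on the second line. After $n$ cycles, the distance to the first line is $\cos^{2n}b\,\sin b\ge\mathrm e^{-1}/\sqrt{n+1}$, as required.

Now let $k\ge4$. Use the notation of Lemma 2.3 with $r=\mathrm e^{-8\pi/n}$, and regard $X$ as the first summand of $H=X\oplus X$.

*Step 1.* We realize $Q$ by $2k$ projections.

Fix a unit vector $u'$ in the second summand, and put

$$V(\varphi)=(X\ominus\mathbb Cu)\oplus\mathbb C(u\cos\varphi+u'\sin\varphi),\qquad b=\frac{r^nk}{2\sqrt n}\le\frac12 .$$

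Project successively onto $V(lb/k)$ for $l=1,\dots,k,k-1,\dots,0$. On $X$, the product equals $Q$ with

$$\vartheta=1-\cos^{2k}(b/k)\le b^2/k=r^{2n}k/(4n).$$

*Step 2.* We realize $Z$ by $k+2$ projections, using loops of complex lines of the kind that are extremal in [15].

Fix $0\le j<k$. Let $\zeta=1-s+s\,\mathrm e^{2\pi\mathrm i/k}$, with $s\in[0,1]$ chosen so that $\zeta$ has argument $\varphi=2\pi j/(kn)$. Concavity of $\log\cos$ and the bound $\tan(\pi/k)\le4/k$ give

$$|\zeta|^k=\Big(\frac{\cos(\pi/k)}{\cos(\pi/k-\varphi)}\Big)^k\ge\mathrm e^{-4\varphi}\ge r.$$

In $\mathbb C^2$, let $v_l=(\sqrt{1-s},\sqrt s\,\mathrm e^{-2\pi\mathrm il/k})$. Projection onto $\mathbb Cv_l$ sends $v_{l-1}$ to $\zeta v_l$. Hence the projections for $l=1,\dots,k$ send $v_0$ to $|\zeta|^k\mathrm e^{2\pi\mathrm ij/n}v_0$. Projecting onto a suitably tilted line and back onto $\mathbb Cv_0$ reduces the modulus to exactly $r$.

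Identify this copy of $\mathbb C^2$ unitarily with the span of the $j$th basis vectors of the two summands of $H$, so that $v_0$ becomes the $j$th basis vector of $X$. Direct sums over $j$ give $k+2$ subspaces whose projections have product $Z$ on $X$.

*Step 3.* The $3k+2\le m$ projections of Steps 1 and 2 have product $T=ZQ$ on $X$. All the subspaces contain $0$, and $\|u\|=1$. By Lemma 2.3,

$$\operatorname{dist}\big(T^nu,V(lb/k)\big)=\sin(lb/k)\,\|P_uT^nu\|\ge\tfrac12\mathrm e^{-8\pi}\sin(lb/k).$$

For $k/2\le l\le k$, this is at least an absolute positive multiple of $k/\sqrt n$, and hence of $\min\{1,m/\sqrt n\}$. $\square$

**Remark 3.7.** Let $n\ge m^2$. In the example above, a fixed fraction of the subspaces lies at distance of order at least $m/\sqrt n$ from the last iterate. Thus the bound $O(m^2/n)$ of [15] for the mean squared distance is sharp. By (3.6), the order $m/n$ in Theorem 3.1 is sharp as well.

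The square root in the perturbation estimates cannot be improved either. For two lines at an angle $b$, a unit vector on the second line is a stationary orbit with error $\eta=\sin^2b$, and its residual is $\sqrt\eta$.

Finally, we examine the hypotheses.

**Proposition 3.8.** *Let $m=2$ and $\omega_i=t_i=1$. Over all Hilbert spaces, all pairs of maximal monotone operators with $S\ne\emptyset$, and all $x$ with $\operatorname{dist}(x,S)\le1$, the supremum of $\operatorname{res}(T^nx)$ has the exact order $n^{-1/4}$ as $n\to\infty$.*

*Proof.* By (2.3) and (2.5), $\sum_k\|GT^kx\|^2\le\Lambda=2$. The terms are nonincreasing, so $\|GT^nx\|\le\sqrt{2/n}$. Inequality (3.6), which needs no angle-boundedness, gives the upper bound.

For the lower bound, let $n\ge40$ and keep the notation of the last proof with

$$k=\lfloor\sqrt n\rfloor,\qquad r=1-\frac{2\pi^2}n,\qquad\sin^2b=\vartheta=\frac{r^{2n}k}{4n}.$$

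Then $r^n\ge\mathrm e^{-4\pi^2}$. Each eigenvalue $r\mathrm e^{\mathrm i\varphi}$ of $Z$ satisfies $r\le\cos\varphi$, so $|2r\mathrm e^{\mathrm i\varphi}-1|\le1$. Therefore $ZP_X$ is firmly nonexpansive. By Minty's theorem, it is the resolvent of a maximal monotone operator $A_2$.

Let $A_1$ be the normal cone operator of $V(b)$. Then $0\in S$, and $T=ZQ$ on $X$. By Lemma 2.3,

$$\operatorname{res}(T^nu)\ge\sin b\,\|P_uT^nu\|\ge\frac{r^{2n}}4\sqrt{\frac kn}\ge c\,n^{-1/4}.\qquad\square$$

**Remark 3.9.** For a bounded linear monotone operator $A$ on a complex Hilbert space, angle-boundedness is also necessary in the following sense. Suppose that $\|T^{n+1}-T^n\|\le C/n$ for all $T=P_VJ_t^A$, where $t>0$ and $V$ is a complex line.

For a unit vector $x$, let $a$ be the complex inner product of $Ax$ and $x$. Take $V=\mathbb Cx$ and $t=s/n$, and let $n\to\infty$. This gives $s|a|\mathrm e^{-s\operatorname{Re}a}\le C$ for all $s>0$, so $|a|\le\mathrm eC\operatorname{Re}a$. The Cauchy–Schwarz inequality for sectorial forms [12, Chapter VI] then gives (2.2) with $c=1+\mathrm eC$.

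**Remark 3.10.** Periodicity in Theorem 3.4 cannot be replaced by a lower bound on the steps. Let $L_1,L_2\subset\mathbb R^2$ be lines through $0$ at the angle $\pi/4$. Let $A=2^{-N}(I-P_{L_1})$, and let $B$ be the normal cone operator of $L_2$.

Run (1.3) from a unit vector of $L_2$ with $\beta_n=2^n$ and $\mu_n=\gamma_n=\sigma_n=1$, without viscosity terms or errors. Then

$$\|x_{2N}\|\ge1-\tfrac12\sum_{n<N}2^{n-N}\ge\tfrac12,\qquad\operatorname{dist}(x_{2N+1},L_2)=\tfrac14\|x_{2N}\|\ge\tfrac18.$$

Since $N$ is arbitrary, no uniform rate exists for these steps. We do not determine the rate for aperiodic steps confined to a compact subinterval of $(0,\infty)$.
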